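# The exact rate of decay of the instability of Mapper-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belchí, Brodzki, Burfitt and Niranjan measure the reliability of Mapper by the expected disagreement between its outputs on two independent samples. They prove that, under suitable conditions, this instability tends to zero with the sample size $n$. We determine how fast it does so.

For data in $\mathbb R^d$ we first show that every consistent Mapper-type algorithm is stable, with no condition on the distribution, the bins or the cluster boundaries. For data with a continuous density, we then identify a weighted boundary area $\mathcal A$ such that no consistent algorithm has instability asymptotically below $\sigma_d\mathcal A\,n^{-1/d}$. The constant $\sigma_d$ is given by a variational problem for Poisson–Voronoi cells and is the best possible. For regular boundaries, every sufficiently accurate algorithm has instability $(\kappa_d\mathcal A+o(1))\,n^{-1/d}$, with $\kappa_d$ explicit. This includes non-degenerate $K$-means for $d\ge3$, and we also find its exact limit in the plane.

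## 1. Introduction

Mapper [19] summarises a dataset by covering it with overlapping bins, clustering each bin and recording which clusters intersect. Since conclusions are read off this summary, one wants to know how much of it would change with a fresh sample.

Belchí, Brodzki, Burfitt and Niranjan [3] made the question precise. They run the algorithm on two independent samples of size $n$ and extend each output to the other sample by the nearest neighbour rule. The *instability* $\mathrm{InStab}_n$ is the expected proportion of points whose labels disagree. Their stability theorem [3, Theorem 8.5] states that $\mathrm{InStab}_n\to0$. It assumes connected bins and clusters, cluster boundaries of zero mass, and continuous, uniformly consistent quality functions with unique minimisers. It gives neither a rate nor a lower bound.

We replace this theorem by exact asymptotics. Suppose that the data have a continuous density $p$ in $\mathbb R^d$, $d\geq 2$, and that the outputs converge to a Mapper function $f$. Let $\partial^*f$ be the union of the cluster boundaries inside the bins, and put
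$$\mathcal A(f)=\int_{\partial^*f}p^{1-1/d}\,d\mathcal H^{d-1}.$$
We prove that
$$\liminf_{n\to\infty} n^{1/d}\,\mathrm{InStab}_n\ \ge\ \sigma_d\,\mathcal A(f)$$
for every such algorithm. If $f$ is regular, some algorithm attains this bound, and every algorithm that mislabels an expected fraction $o(n^{-1/d}/\log n)$ of its sample satisfies
$$\lim_{n\to\infty} n^{1/d}\,\mathrm{InStab}_n=\kappa_d\,\mathcal A(f).$$
Here $0<\sigma_d<\kappa_d$, and both constants tend to $1/(\pi\sqrt e)$ as $d\to\infty$.

### 1.1. Contributions and related work

Ben-David and von Luxburg [4] bound clustering instability using the mass of a tube around the cluster boundaries, and [3] carries this bound over to Mapper. These are upper bounds only. Carrière, Michel and Oudot [6] obtain rates for Mapper in a different sense, by comparing it with the Reeb graph.

Shamir and Tishby [17, 18] find exact asymptotics of order $n^{-1/2}$ for a single parametric clustering. They label new points with the fitted model. The definition in [3] uses the nearest sample point instead, so that it makes sense for any clustering procedure. We show that this changes the rate when $d\ge3$ and the constant when $d=2$.

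Heveling and Reitzner [11], and Reitzner, Spodarev and Zaporozhets [16], compute the asymptotic error made when a fixed set is approximated by the Poisson–Voronoi cells whose nuclei it contains. See also Thäle and Yukich [21]. The constant $\kappa_d$ is theirs, and Proposition 5.3(1) is a version of their formula for densities and overlapping bins. Our lower bound must deal with labels that depend arbitrarily on the whole sample, and this lowers the constant.

The formula for $\sigma_d$ is modelled on convex cell problems for interfacial energies, as in Chambolle and Thouroude [7]. Braides and Piatnitski [5] homogenise a different energy on planar Poisson sets. The mollification in §6 is a standard device for nonlocal functionals, used for example by Ponce [15]. In §3 we use Stone's cone argument [20]; see [8] for the masses of Voronoi cells. The consistency of Voronoi approximation for fixed Borel labels is classical [13, 20].

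In §2 we recall the definitions. In §3 we prove stability for arbitrary distributions on $\mathbb R^d$ (Theorem 3.2). Unlike [3], we do not consider general metric spaces. The area and the two constants are introduced in §4. We prove the exact rate in §5 (Theorem 5.4) and the optimal lower bound in §6 (Theorem 6.2). In §7 we treat $K$-means (Theorem 7.1). The Appendix establishes the properties of $\sigma_d$.

## 2. Mapper functions and their instability

Let $P$ be a probability measure on a Borel set $\mathcal X\subseteq\mathbb R^d$, covered by Borel bins $U_1,\dots,U_t\subseteq\mathcal X$. Throughout, $X$ and $X'$ are independent samples of size $n\ge2$ from $P$, and $Z=X_1'$. The empirical measure of a finite list $Y$ is $P_Y$, and $|A|$ is the volume of a set $A$. The letters $c$ and $L$ denote positive constants, independent of $n$, which may change from line to line. An event is *exponentially unlikely* if its probability is at most $Le^{-cn}$.

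**Definition 2.1.** A *Mapper function* $f$ consists of Borel maps $f_i:U_i\to\{1,\dots,s\}$, whose level sets are its *clusters*. We write $f(x)=(f_i(x))_{i:\,x\in U_i}$. A *relabelling* $\pi$ permutes the labels in each bin separately. The matching distance on a list $Y$ is the pseudometric
$$D_M^Y(f,g)=\min_\pi P_Y(f\ne\pi g).$$

**Definition 2.2.** A *Mapper-type algorithm* is, for each $n$, a measurable rule that assigns to $X$ a Mapper function $f^n_X$ on the set of sample points, independently of their order.

The *Voronoi extension* $V_Xg$ gives $z\in U_i$ the $g_i$-label of the nearest point of $X\cap U_i$. Ties go to the smallest index, and the label is $1$ if $X\cap U_i$ is empty. The *instability* is
$$\mathrm{InStab}_n=\mathbb E\,D_M^{(X,X')}\big(V_Xf^n_X,\;V_{X'}f^n_{X'}\big).$$

This is [3, Definition 3.5], except that the algorithm need not minimise a quality function or treat the bins separately.

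**Definition 2.3.** For a Mapper function $f$ on $\mathcal X$, put
$$\mathrm{Err}_n(f)=\mathbb E\,D_M^X(f^n_X,f),\qquad \mathrm{NN}_n(f)=\Pr\big(V_Xf(Z)\ne f(Z)\big).$$
The algorithm is *consistent for $f$* if $\mathrm{Err}_n(f)\to0$. We write $\mathrm{InStab}_n^f$ for the instability of the algorithm that returns the restriction of $f$ to the sample.

Once the labels of all outputs have been chosen, let $M_n$ be the fraction of the pooled sample $(X,X')$ on which the two extensions differ. By symmetry,
$$\mathrm{InStab}_n\le\mathbb EM_n=\Pr\big(V_Xf_X^n(Z)\ne f^n_{X'}(Z)\big).\tag{2.1}$$
We call the last event a *mismatch*. It is a mismatch *in bin $i$* if $Z\in U_i$ and the $i$th labels differ.

Call a label of a bin *essential* if its cluster under $f$ has positive mass, and let $q$ be the least such mass.

**Lemma 2.4.** *Suppose that every essential cluster holds at least a fraction $q/2$ of $Y$, and that $g=g'=f$ outside a fraction $q/5$ of $Y$. Then every relabelling attaining $D_M^Y(g,g')$ fixes the essential labels.*

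*Proof.* The identity costs at most $q/5$. A relabelling that moves an essential label costs at least $q/2-q/5$. ∎

## 3. Mapper stability for arbitrary distributions

In this section $\mathbb R^d$ carries any norm, and $P$ is arbitrary. Let $\Lambda(a)=a\log(e/a)$, which is increasing and concave on $[0,1]$. The first lemma says that a few sample points cannot control much mass, however they are selected.

**Lemma 3.1.** *Let $U$ be a Borel set. Let $A\subseteq X\cap U$ depend measurably on $X$, with $\mathbb EP_X(A)=a$. The probability that $Z\in U$ and that some point of $X\cap U$ nearest to $Z$ belongs to $A$ is at most $L\Lambda(a)$, where $L$ depends only on $d$.*

*Proof.* Cover the unit sphere by at most $7^d$ Borel sets of diameter less than $1$, and consider the cones they generate, with the origin removed. If $y,z$ lie in one cone and $\|y\|\le\|z\|$, then
$$\|z-y\|\le\|z\|-\|y\|+\|y\|\,\Big\|\frac z{\|z\|}-\frac y{\|y\|}\Big\|<\|z\|.\tag{3.1}$$

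Condition on $X_j=x\in U$. Let $B_j$ be the set of $z\in U\setminus\{x\}$ for which $x$ is a nearest point of $X\cap U$. Fix a cone $K$, and let $\rho$ be the distance from $x$ to the sample points in $U\cap(x+K)$. By (3.1),
$$B_j\cap(x+K)\subseteq\{z\in U\cap(x+K):\|z-x\|<\rho\}.$$
If the right side has mass greater than $u>0$, then the other sample points all miss the smallest set $\{z\in U\cap(x+K):\|z-x\|\le r\}$ of mass at least $u$. This has probability at most $(1-u)^{n-1}$. Hence $\Pr(nP(B_j)>w)\le Le^{-cw}$.

Let $N_j$ be the multiplicity of $x$ in $X$, and put $b=P(\{x\})$. For $w\ge4$, the event $nb/N_j>w$ forces $nb>w$ and $N_j-1\le(n-1)b/2$. By Chernoff's bound its probability is at most $e^{-w/16}$.

Put $W_j=nP(B_j)+nP(\{X_j\})/N_j$ if $X_j\in U$, and $W_j=0$ otherwise. Let $a_j=\Pr(X_j\in A)$. The probability in the statement is at most
$$\frac1n\sum_j\mathbb E\big[W_j1_{X_j\in A}\big]\le\frac1n\sum_j\int_0^\infty\min(a_j,Le^{-cw})\,dw\le\frac Ln\sum_j\Lambda(a_j)\le L\Lambda(a).\qquad∎$$

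**Theorem 3.2.** *For every $P$, every cover, every algorithm and every Mapper function $f$,*
$$\big|\mathrm{InStab}_n-\mathrm{InStab}_n^f\big|\le Lt\,\Lambda(\mathrm{Err}_n(f)),\qquad \mathrm{InStab}_n^f\le\mathrm{NN}_n(f)\longrightarrow0,$$
*where $L$ depends only on $d$. In particular, $\mathrm{InStab}_n\to0$ for every consistent algorithm.*

*Proof.* Label $f^n_X$ so that the identity attains $D^X_M(f^n_X,f)$. Applying Lemma 3.1 to the mislabelled points of each bin gives
$$\mathbb E\,\tfrac12(P_X+P)\big(V_Xf^n_X\ne V_Xf\big)\le Lt\,\Lambda(\mathrm{Err}_n(f)).\tag{3.2}$$
The left side bounds $\mathbb ED_M^{(X,X')}(V_Xf_X^n,V_Xf)$. The same holds with the samples exchanged, so the triangle inequality gives the first estimate. The second is (2.1).

To see that $\mathrm{NN}_n(f)\to0$, fix $i$ and $\delta\in(0,1)$. Choose compact subsets of the clusters of $f_i$ whose union $K$ satisfies $P(U_i\setminus K)\le\delta$. They are at mutual distance at least some $r>0$. An error in bin $i$ requires that $Z\in U_i\setminus K$, or that its nearest neighbour lies in $U_i\setminus K$, or that $Z\in U_i$ is at distance at least $r$ from $X\cap U_i$.

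The first two events have total probability at most $\delta+L\Lambda(\delta)$. The probability of the third tends to zero, since almost every point of $U_i$ lies in the support of $P|_{U_i}$. Now let $\delta\to0$. ∎

**Remark 3.3.** In the notation of [3], the proof of [3, Theorem 7.1] uses that $f^n$ agrees with $f$ outside the tube $T_\gamma(f)$, after relabelling, whenever $D_\partial(f^n,f)\le\gamma$. It follows that $\mathrm{Err}_n(f)$ is at most half of their bound $\mathit{Bound}_{D_\partial}(\gamma)$, which [3, Theorem 8.5] makes arbitrarily small. So for data in $\mathbb R^d$, Theorem 3.2 contains their stability conclusion. It also allows unbounded supports, disconnected bins and clusters, and boundaries of positive mass.

**Example 3.4.** Let $\mathcal X$ be bounded, and cluster each bin into the components of the graph joining sample points at distance at most a fixed $r$. Then the instability is exponentially small for every $P$, every cover and every $r>0$.

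Indeed, partition each bin into finitely many Borel pieces of diameter at most $r$. Join two pieces if a $P\otimes P$-positive set of pairs from them is at distance at most $r$, and let $f_i$ label the components. Outside an exponentially unlikely event, the sample meets every piece of positive mass and contains such a pair for every edge. Thus $\mathrm{Err}_n(f)$ and $\mathrm{NN}_n(f)$ are exponentially small, and Theorem 3.2 applies.

## 4. Mapper boundary area

For the rest of the paper, $d\ge2$, the norm is Euclidean, $\mathcal X$ and the bins are open, and $P$ has a density $p$ that is continuous on $\mathcal X$ and zero elsewhere. We write $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure.

**Definition 4.1.** Let $\partial^*f_i$ be the set of points of $U_i$ at which no cluster of $f_i$ has Lebesgue density $1$. The *boundary area* of $f$ is
$$\mathcal A(f)=\int_{\partial^*f}p^{1-1/d}\,d\mathcal H\in[0,\infty],\qquad\text{where }\partial^*f=\bigcup_i\partial^*f_i.$$

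For a nonempty set $I$ of bins, put $U_I=\bigcap_{i\in I}U_i$, $f_I=(f_i)_{i\in I}$ and $\partial^*f_I=U_I\cap\bigcup_{i\in I}\partial^*f_i$. Let $u_\alpha$ be the indicator of $\{f_I=\alpha\}$. Then $\partial^*f_I$ is the union of the essential boundaries of these level sets in $U_I$.

We use the structure theory of partitions of finite perimeter [2, Theorems 3.59, 3.61 and 4.17], together with Federer's criterion [9, 4.5.11]. For open $O\subseteq U_I$ they give
$$\tfrac12\sum_\alpha|Du_\alpha|(O)=\mathcal H(O\cap\partial^*f_I),\tag{4.1}$$
where both sides may be infinite. When they are finite, $\partial^*f_I$ has a unit normal $\nu$ at $\mathcal H$-almost every point in $O$. Moreover, $\frac12\sum_\alpha|v\cdot Du_\alpha|$ is then the measure $|v\cdot\nu|\,\mathcal H$ on $O\cap\partial^*f_I$, for each $v\in\mathbb R^d$.

The next lemma is standard; compare [10].

**Lemma 4.2.** *Suppose that (4.1) is finite. Let $Q$ be an open cube with $\overline Q\subset O$ and $\mathcal H(\partial Q\cap\partial^*f_I)=0$. Then, as $\varepsilon\downarrow0$,*
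$$\varepsilon^{-1}\big|\{z\in Q:f_I(z+\varepsilon a)\ne f_I(z+\varepsilon b)\}\big|\longrightarrow\int_{Q\cap\partial^*f_I}|(a-b)\cdot\nu|\,d\mathcal H.$$
*For small $\varepsilon$ the left side is bounded uniformly over bounded $a,b\in\mathbb R^d$.*

*Proof.* The left side is half the sum over $\alpha$ of the $L^1(Q)$ norms of $\varepsilon^{-1}(u_\alpha(\cdot+\varepsilon a)-u_\alpha(\cdot+\varepsilon b))$. This function is an average of translates of the measure $(a-b)\cdot Du_\alpha$ by vectors of length at most $\varepsilon\max(|a|,|b|)$. That gives the uniform bound and the upper limit. It converges to the same measure in distributions, so lower semicontinuity of the variation gives the lower limit. ∎

Add the origin to a Poisson process of unit intensity, and let $\mu$ be the law of the Voronoi cell $C$ of the origin. If $\omega_d$ is the volume of the unit ball, then $\Pr(y\in C)=e^{-\omega_d|y|^d}$ and $\mathbb E|C|=1$.

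**Definition 4.3.** For a bounded measurable real function $\varphi$ of a cell, put
$$J(\varphi)=\iint\int_C\big|y_1+\varphi(C')-\varphi(C)\big|\,dy\,d\mu(C)\,d\mu(C').$$
Define
$$\sigma_d=\inf_\varphi J(\varphi),\qquad \kappa_d=J(0)=\frac{2\,\omega_{d-1}\,\Gamma(1+1/d)}{d\,\omega_d^{1+1/d}}.$$

One should think of $\varphi(C)$ as the distance by which a sample point with cell $C$ is moved across the boundary before it is labelled.

Let $\mathcal G_R$ be the set of cells that lie in the ball of radius $R$ and have at most $R$ facets. Then $\mu(\mathcal G_R)\uparrow1$. Let $J_R$ be the integral $J$ restricted to $C,C'\in\mathcal G_R$, and put $\sigma_{d,R}=\inf_\varphi J_R(\varphi)$. The following is proved in the Appendix.

**Proposition 4.4.** *We have $0<\sigma_d<\kappa_d$, and $\sigma_{d,R}\to\sigma_d$ as $R\to\infty$. Both $\sigma_d$ and $\kappa_d$ tend to $1/(\pi\sqrt e)$ as $d\to\infty$.*

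We now compare sample cells with Poisson cells. For an open cube $Q$ with $\overline Q\subset\mathcal X$, let $\lambda=\lambda_Q$ be the value of $p$ at its centre. Call $Q$ *$\tau$-flat* if $\lambda>0$ and $|p/\lambda-1|<\tau$ on $\overline Q$. In that case put $\varepsilon=\varepsilon_Q=(n\lambda)^{-1/d}$.

**Lemma 4.5.** *Given $R$ and $\delta\in(0,\frac12)$, there is $\tau\in(0,\delta)$ such that the following hold for every $\tau$-flat cube $Q$, every open cube $Q'$ with closure in $Q$, and all large $n$.*

1. *For $x\in Q$, write the Voronoi cell of $X_1$ in $X$, given $X_1=x$, as $x+\varepsilon C$. On $\mathcal G_R$, the law $\mu_{n,x}$ of $C$ lies between $(1-\delta)\mu$ and $(1+\delta)\mu$.*

2. *Let $x=Z-\varepsilon y$ be the point of $X$ nearest to $Z$. Write $x+\varepsilon C$ for its cell in $X$, and $Z+\varepsilon C'$ for the cell of $Z$ in $X'$. On the event $E_n=\{Z\in Q',\ C,C'\in\mathcal G_R\}$, the law of $(Z,y,C,C')$ lies between $(1-\delta)^4$ and $(1+\delta)^4$ times*
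$$\lambda\,1_{y\in C}\,dz\,dy\,d\mu(C)\,d\mu(C').$$
*For $z\in Q'$ we also have*
$$\Pr(E_n^c\mid Z=z)\le\theta:=1-(1-\delta)^3\mu(\mathcal G_R)\int_{\mathcal G_R}|C|\,d\mu.$$

*Proof.* A cell $C$ with $k$ facets is determined by the reflections $y^1,\dots,y^k$ of the origin in its facets. It occurs exactly when these are points of the configuration and no point lies in the union $F$ of the open balls $B(y,|y|)$, $y\in C$. Therefore
$$\frac{d\mu_{n,x}}{d\mu}(C)=\prod_{j=1}^k\frac{(n-j)\,p(x+\varepsilon y^j)}{n\lambda}\cdot\big(1-P(x+\varepsilon F)\big)^{n-1-k}\,e^{|F|}.$$
On $\mathcal G_R$ we have $k\le R$ and $F\subseteq B(0,2R)$. The inequality $|p/\lambda-1|<\tau$ holds on a neighbourhood of $\overline Q$. So for large $n$, the number $nP(x+\varepsilon F)$ is within $\tau|F|$ of $|F|$. This proves (1) for small $\tau$.

Given $Z=z\in Q'$, summing over the index of the nearest point shows that the law of $(y,C,C')$ on $E_n$ is
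$$n\varepsilon^d\,p(z-\varepsilon y)\,1_{y\in C}\,dy\,d\mu_{n,z-\varepsilon y}(C)\,d\mu_{n,z}(C').$$
Since $n\varepsilon^d=1/\lambda$ and $Z$ has density $p$, part (2) follows from (1). ∎

Once $R$ and $\delta$ are fixed, *flat* means $\tau$-flat for this $\tau$. Note that $\theta\to0$ as $R\to\infty$ and $\delta\to0$.

## 5. Mapper instability as a function of boundary area

Upper bounds need some regularity of the boundaries.

**Definition 5.1.** A Mapper function $f$ is *regular* if $\mathcal X$ is bounded, $p$ is uniformly continuous on $\mathcal X$, and for each $i$ there is a nonempty set $S_i\subset\mathbb R^d$ such that:

- $S_i$ is a Lipschitz image of a compact subset of $\mathbb R^{d-1}$;
- $\mathcal H(S_i\cap\partial U_i)=0$;
- $S_i$ meets every closed segment joining two points of $U_i$ with different $f_i$-labels.

For example, $S_i$ may be a finite union of compact Lipschitz pieces of hypersurfaces. The density may vanish, and different bins may share parts of their cluster boundaries. Regularity implies $\partial^*f_i\subseteq S_i$, so $\mathcal A(f)<\infty$.

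Put $S=\bigcup_iS_i$, $\Delta_i=\operatorname{dist}(Z,S_i)$ and $\rho_i=\operatorname{dist}(Z,X\cap U_i)\in[0,\infty]$. The *contribution* of a sequence of events is the upper limit of $n^{1/d}$ times their probabilities.

**Lemma 5.2.** *Let $f$ be regular, let $F$ be compact, and let $\lambda>0$ satisfy $p\le2\lambda$ on $F$. Put $\varepsilon=(n\lambda)^{-1/d}$ and $w=\lambda^{1-1/d}\mathcal H(S_i\cap F)$. For $T>0$:*

1. *the event $\{Z\in F,\ \Delta_i\le T\varepsilon\}$ contributes at most $4Tw$;*
2. *the event $\{Z\in F\cap U_i,\ T\varepsilon<\Delta_i\le2\rho_i\}$ contributes at most $LT^{1-d}w$, where $L$ depends only on $d$.*

*Proof.* Let $v(r)$ be the volume of the set of points within $r$ of both $F$ and $S_i$. By [9, 3.2.39], the $r$-neighbourhood of a closed subset $W$ of $S_i$ has volume $(2\mathcal H(W)+o(1))r$. Apply this to the intersections of $S_i$ with shrinking closed neighbourhoods of $F$. We obtain
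$$\limsup_{r\to0}v(r)/r\le2\mathcal H(S_i\cap F),$$
and $v(r)/r$ is bounded on bounded intervals. The event in (1) has probability at most $2\lambda v(T\varepsilon)$, which proves (1).

For (2), consider the shell $r<\Delta_i\le2r$ and a grid of cubes of diameter $r/2$. At most $Lv(3r)r^{-d}$ cubes meet the part of the shell in $F$. If $\Delta_i\le2\rho_i$, the cube containing $Z$ contains no point of $X\cap U_i$. A set of mass $a$ contains $Z$ and misses $X$ with probability $a(1-a)^n\le1/n$.

Sum over $r_k=2^kT\varepsilon\le\operatorname{diam}(\mathcal X\cup S)$. Then $n^{1/d}$ times the probability in (2) is at most
$$LT^{1-d}\lambda^{1-1/d}\sum_k2^{k(1-d)}\,v(3r_k)/r_k.$$
Since $d\ge2$, the reverse Fatou lemma applies. ∎

**Proposition 5.3.** *Let $f$ be regular.*

1. *$n^{1/d}\,\mathrm{NN}_n(f)\to\kappa_d\mathcal A(f)$.*
2. *For every bounded measurable $\varphi$ and $\gamma>0$, some algorithm consistent for $f$ satisfies*
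$$\limsup_n n^{1/d}\,\mathrm{InStab}_n\le J(\varphi)\mathcal A(f)+\gamma.$$

*Proof.* We use parameters $\eta,T,R,\delta,h$, to be chosen in that order. Take a grid of open cubes of side $h$, translated so that their faces meet $S$ in an $\mathcal H$-null set. Put $I(Q)=\{i:\overline Q\subset U_i\}$. Among the cubes with $I(Q)\ne\emptyset$, call $Q$ *active* if $\lambda_Q\ge\eta$ and *sparse* otherwise. For small $h$, every active cube is flat, and $p\le2\eta$ on the closure of every sparse cube.

For each active cube choose a unit vector $v_Q$ and an orthogonal map $O_Q$ with $O_Qe_1=v_Q$. Put $\Phi_Q(C)=\varphi(O_Q^{-1}C)\,v_Q$, with $\varphi=0$ on unbounded cells.

The algorithm is as follows. If a sample point $x$ lies in an active cube $Q$ and has cell $x+\varepsilon_QC$, then its label in each bin $i\in I(Q)$ is
$$f_i\big(x+\varepsilon_Q\Phi_Q(C)\big).$$
All other labels are those of $f$. Points are moved by at most $b_n=\|\varphi\|_\infty(n\eta)^{-1/d}$, so the rule is defined for large $n$. Only points within $b_n$ of $S$ can be mislabelled, so it is consistent.

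By the segment condition, a mismatch in bin $i$ implies $\Delta_i\le\rho_i+b_n$. Hence it implies
$$\Delta_i\le2b_n\quad\text{or}\quad\Delta_i\le2\rho_i.\tag{5.1}$$
We estimate $\mathbb EM_n$ in three parts.

*Mismatches in bin $i$ outside the active cubes with $i\in I(Q)$.* Almost surely, $Z$ then lies in a sparse cube or in the closed $\sqrt d\,h$-neighbourhood $F_i$ of $\partial U_i$. Use (5.1) and Lemma 5.2, with $\lambda=\eta$ in the first case and $\lambda=\sup p$ in the second. The contribution is at most
$$L_\varphi\,\eta^{1-1/d}\,\mathcal H(S_i)+L_{\varphi,\eta}\,\mathcal H(S_i\cap F_i).\tag{5.2}$$
The second term tends to zero with $h$, by regularity.

*Mismatches in a bin $i\in I(Q)$, for $Z$ in an active cube $Q$, when $E_n$ fails.* Define $E_n$ using a smaller concentric cube $Q'$ with $\mathcal H(S\cap\partial Q')=0$. By (5.1) and Lemma 5.2, mismatches with $Z\in Q\setminus Q'$ contribute at most $L_{\varphi,\eta}\mathcal H(S\cap\overline Q\setminus Q')$. This tends to zero as $Q'\uparrow Q$.

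Take $T\ge2\|\varphi\|_\infty(\sup p/\eta)^{1/d}$, so that $T\varepsilon_Q\ge2b_n$. For $Z\in Q'$, use the bound $\theta$ of Lemma 4.5 when $\Delta_i\le T\varepsilon_Q$, and Lemma 5.2(2) otherwise. Summed over $Q$, the contribution is at most
$$L(\theta T+T^{1-d})(\sup p)^{1-1/d}\,\mathcal H(S_i).\tag{5.3}$$

*Mismatches in the bins of $I=I(Q)$ on $E_n$.* For large $n$, the point of $X$ nearest to $Z$ lies in $Q$. It is therefore the nearest point in every bin of $I$. A mismatch in one of these bins occurs exactly when
$$f_I\big(Z+\varepsilon\Phi_Q(C')\big)\ne f_I\big(Z-\varepsilon y+\varepsilon\Phi_Q(C)\big).$$
Apply Lemmas 4.5 and 4.2 and dominated convergence. The upper and lower limits of $n^{1/d}$ times the probability lie within factors $(1\pm\delta)^4$ of
$$\lambda_Q^{1-1/d}\int_{Q'\cap\partial^*f_I}\left[\iint_{\mathcal G_R^2}\int_C\big|(y+\Phi_Q(C')-\Phi_Q(C))\cdot\nu\big|\,dy\,d\mu\,d\mu\right]d\mathcal H.$$

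By orthogonal invariance, the bracket equals $J_R(\varphi)$ when $\nu=v_Q$. In general it differs from $J_R(\varphi)$ by at most $L_\varphi|\nu-v_Q|$. By Lusin's theorem, for each $I$ the normal is uniformly continuous on a compact subset of $\partial^*f_I$ of nearly full measure. Take $v_Q$ to be its value at a point of that subset in $Q$, if there is one. The total error from replacing the brackets by $J_R(\varphi)$ can then be made arbitrarily small by taking $h$ small.

Now let $Q'\uparrow Q$ in each cube. The sum
$$\sum_{Q\text{ active}}\lambda_Q^{1-1/d}\,\mathcal H(Q\cap\partial^*f_{I(Q)})$$
differs from $\mathcal A(f)$ by at most $2\delta\mathcal A(f)$ plus terms of the form (5.2). Indeed, up to a null set, the omitted part of $\partial^*f_i$ lies in $F_i$ or in sparse cubes.

Choose $\eta$ small, then $T$ large, then $R$ large and $\delta$ small, and finally $h$ small. The upper and lower limits of $n^{1/d}\mathbb EM_n$ are then within $\gamma$ of $J(\varphi)\mathcal A(f)$. With (2.1), this proves (2). For $\varphi=0$ we have $\mathbb EM_n=\mathrm{NN}_n(f)$ whatever the parameters, which proves (1). ∎

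**Theorem 5.4.** *Let $f$ be regular. Every Mapper-type algorithm with $\mathrm{Err}_n(f)=o(n^{-1/d}/\log n)$ satisfies*
$$\lim_{n\to\infty}n^{1/d}\,\mathrm{InStab}_n=\kappa_d\int_{\partial^*f}p^{1-1/d}\,d\mathcal H.$$

*Proof.* The hypothesis gives $\Lambda(\mathrm{Err}_n(f))=o(n^{-1/d})$. By Theorem 3.2 and Proposition 5.3(1), it suffices to show that $\mathrm{NN}_n(f)-\mathrm{InStab}_n^f$ is exponentially small.

Choose $r>0$ such that the closed $r$-neighbourhood of $S$ has mass less than $q/6$. Partition each bin into finitely many Borel pieces of diameter at most $r$. Outside an exponentially unlikely event:

- both samples meet every piece of positive mass;
- at most a fraction $q/5$ of the pooled sample lies within $r$ of $S$;
- each essential cluster holds at least a fraction $q/2$ of the pooled sample.

Then $V_Xf=V_{X'}f=f$ at the pooled points farther than $r$ from $S$, so Lemma 2.4 applies. Almost surely only essential labels occur, so the matching distance equals $M_n$. ∎

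**Remark 5.5 (Causes of instability).** Theorem 5.4 quantifies several causes listed in [3, Remark 7.2]. Boundaries contribute in proportion to their area, and the density enters with the power $1-1/d$. A boundary shared by several bins is counted once. The boundaries of the bins themselves contribute nothing at this order, although the tubes of [3] include them.

## 6. On the sharpness of the rate

We now allow any consistent algorithm and any Borel $f$. The first step is to remove the minimum over relabellings. An additive error $o(1)$ would be too large for our purpose, so we need a relative one.

**Lemma 6.1.** *Given an algorithm consistent for $f$, there is an algorithm $\tilde f^n$, with chosen labels and mismatch fraction $\tilde M_n$, such that $\Pr(\tilde f^n_X(X_1)\ne f(X_1))\to0$ and*
$$\liminf_n n^{1/d}\,\mathbb E\tilde M_n\le\liminf_n n^{1/d}\,\mathrm{InStab}_n.$$

*Proof.* Put
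$$a(X)=\min_\pi\tfrac12(P_X+P)\big(V_X(\pi f^n_X)\ne f\big),$$
and label $f_X^n$ so that the identity attains the minimum. By (3.2) and $\mathrm{NN}_n(f)\to0$, we have $\mathbb Ea(X)\to0$. Obtain $\tilde f^n$ by merging the inessential labels of each bin into one. The first assertion follows.

Write $a=a(X)$, $a'=a(X')$, $g=V_Xf^n_X$, $g'=V_{X'}f^n_{X'}$ and $D=D_M^{(X,X')}(g,g')$. Put $b=q/20$ and fix $0<\delta\le b/6$. Let $\Omega_n$ be the event that:

- every bin of positive mass meets both samples;
- every essential cluster holds at least a fraction $q/2$ of the pooled sample;
- for every $\pi$, the pooled frequency of $\{\pi g\ne f\}$ is within $\delta$ of $\frac12(P_X+P)(\pi g\ne f)$, and likewise for $g'$ and $X'$.

By Hoeffding's inequality, applied conditionally on one sample for the last item, $\Omega_n^c$ is exponentially unlikely. On $\Omega_n$ we have
$$\tilde M_n\le a+a'+2\delta,\qquad D\ge|a-a'|-2\delta.$$

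Suppose first that $a,a'\le b$. Then Lemma 2.4 applies, so an optimal relabelling permutes only inessential labels. Hence $\tilde M_n\le D$.

Suppose next that $a>b$ and $a'\le\delta$. Then $D\ge a-3\delta\ge b/2$, and
$$\tilde M_n\le D+6\delta\le(1+12\delta/b)D.$$
The same holds with the samples exchanged. By independence, this case also shows that
$$\Pr(a>b)\Pr(a\le\delta)\le(2/b)\,\mathrm{InStab}_n+\Pr(\Omega_n^c).$$

The remaining cases have probability at most $2\Pr(a>b)\Pr(a>\delta)$. Since $\Pr(a>\delta)\to0$, the last display shows that this is $o(\mathrm{InStab}_n+\Pr(\Omega_n^c))$. Therefore
$$\mathbb E\tilde M_n\le(1+12\delta/b+o(1))\,\mathrm{InStab}_n+Le^{-cn}.$$
Multiply by $n^{1/d}$, take lower limits, and let $\delta\to0$. ∎

**Theorem 6.2.** *Let $f$ be any Mapper function. Every Mapper-type algorithm consistent for $f$ satisfies*
$$\liminf_{n\to\infty}n^{1/d}\,\mathrm{InStab}_n\ge\sigma_d\int_{\partial^*f}p^{1-1/d}\,d\mathcal H.$$
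*If $f$ is regular, then there is an algorithm consistent for $f$ for which $n^{1/d}\,\mathrm{InStab}_n$ converges to the right side.*

*Proof.* We bound the mismatch probability of the algorithm $\tilde f^n$ of Lemma 6.1. Fix $\delta$, and take $R$ large enough that $\sigma_{d,R}>0$.

*A local bound.* Let $Q$ be a flat cube with $\overline Q\subset U_I$. Let $\mathrm{Mis}_n(Q)$ be the probability of a mismatch with $Z\in Q$. We claim that
$$\liminf_n n^{1/d}\,\mathrm{Mis}_n(Q)\ge(1-\delta)^5\sigma_{d,R}\int_{Q\cap\partial^*f_I}p^{1-1/d}\,d\mathcal H.\tag{6.1}$$

For $x\in Q$ and $C\in\mathcal G_R$, let $\psi^n_\alpha(x,C)$ be the conditional probability that $X_1$ receives the labels $\alpha$ in the bins of $I$, given that $X_1=x$ and that its cell is $x+\varepsilon C$. Lemmas 6.1 and 4.5(1) give
$$\int_Q\int_{\mathcal G_R}|\psi^n_\alpha(x,C)-u_\alpha(x)|\,d\mu\,dx\longrightarrow0.\tag{6.2}$$

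Take concentric open cubes $Q''\Subset Q'\Subset Q$. On $E_n$, for large $n$, the point $Z-\varepsilon y$ is the nearest neighbour of $Z$ in every bin of $I$. Whether a point of $X$ is nearest to $Z$ is determined by $Z$ and that point's cell. So, given $(Z,y,C,C')$, the two tuples of labels being compared are independent, with laws $\psi^n(Z,C')$ and $\psi^n(Z-\varepsilon y,C)$. They differ with probability at least the total variation distance between these laws. By Lemma 4.5(2),
$$n^{1/d}\,\mathrm{Mis}_n(Q)\ge(1-\delta)^4\lambda^{1-1/d}\,\tfrac12\sum_\alpha\mathcal E_n(\psi_\alpha^n;Q'),\tag{6.3}$$
where
$$\mathcal E_n(\psi;Q')=\frac1\varepsilon\int_{Q'}\iint_{\mathcal G_R^2}\int_C|\psi(z,C')-\psi(z-\varepsilon y,C)|\,dy\,d\mu(C)\,d\mu(C')\,dz.$$

Fix $\alpha$ and a smooth probability kernel of radius $r<\operatorname{dist}(Q'',\partial Q')$. Let $\bar\psi^n$ and $\bar u$ be the convolutions of $\psi^n_\alpha$ and $u_\alpha$ with this kernel in the space variable. Jensen's inequality gives $\mathcal E_n(\psi^n_\alpha;Q')\ge\mathcal E_n(\bar\psi^n;Q'')$.

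The second spatial derivatives of $\bar\psi^n$ are bounded uniformly in $n$ and $C$. By (6.2), $\nabla\bar\psi^n\to\nabla\bar u$ in $L^1(Q''\times\mathcal G_R)$. Put $\varphi_{n,z}(C)=\bar\psi^n(z,C)/\varepsilon$. Taylor's formula gives
$$\mathcal E_n(\bar\psi^n;Q'')=\int_{Q''}\iint_{\mathcal G_R^2}\int_C\big|y\cdot\nabla\bar u(z)+\varphi_{n,z}(C')-\varphi_{n,z}(C)\big|\,dy\,d\mu\,d\mu\,dz+o(1).$$

For each $n$ and $z$, the function $\varphi_{n,z}$ is bounded. By orthogonal invariance and homogeneity, the inner triple integral is therefore at least $\sigma_{d,R}|\nabla\bar u(z)|$. Let $n\to\infty$ and then $r\to0$. Lower semicontinuity of the variation gives
$$\liminf_n\mathcal E_n(\psi^n_\alpha;Q')\ge\sigma_{d,R}\,|Du_\alpha|(Q'').$$
Insert this in (6.3), let $Q''$ and $Q'$ increase to $Q$, and use (4.1). Since $\lambda\ge(1-\delta)p$ on $Q$, this proves (6.1).

*Summing the local bounds.* Suppose that, for some $i$, a point of $U_i\cap\{p>0\}$ has no neighbourhood in which $\partial^*f_i$ has finite measure. Then (6.1), applied to a small cube about that point with $I=\{i\}$, shows that the lower limit is infinite.

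Otherwise, $\mathcal H$ restricted to $\partial^*f_i$ is a Radon measure on $U_i\cap\{p>0\}$ for each $i$. Given $A<\mathcal A(f)$, we can then choose compact sets $K_i\subseteq\partial^*f_i\cap\{p>0\}$ whose union $K$ satisfies $\int_Kp^{1-1/d}\,d\mathcal H>A$. Take a grid whose faces meet $K$ in a null set, so fine that every cube meeting $K_i$ is flat and has closure in $U_i$.

Apply (6.1) to each cube $Q$ meeting $K$, with $I=\{i:Q\cap K_i\neq\emptyset\}$. Since $Q\cap K\subseteq\partial^*f_I$, summation gives
$$\liminf_n n^{1/d}\,\mathbb E\tilde M_n\ge(1-\delta)^5\sigma_{d,R}\,A.$$
Let $A\uparrow\mathcal A(f)$, $\delta\to0$ and $R\to\infty$. Proposition 4.4 and Lemma 6.1 give the lower bound.

*Attainment.* Let $f$ be regular. For each $j$, Proposition 5.3(2) gives a consistent algorithm with upper limit at most $\sigma_d\mathcal A(f)+1/j$. At sample size $n$ use the algorithm with index $j(n)$, where $j(n)\to\infty$ sufficiently slowly. ∎

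**Remark 6.3.** The attaining algorithm uses $f$ and $p$, and serves to show that $\sigma_d$ cannot be increased. It can be taken to work bin by bin. Indeed, $J(\varphi1_{\mathcal G_R})\to J(\varphi)$, so we may assume that $\varphi$ vanishes outside some $\mathcal G_R$. For large $n$, the labels in bin $i$ then depend only on $X\cap U_i$.

Since $\sigma_d<\kappa_d$, returning the exact labels of a regular $f$ is not the most stable way to converge to it when $\mathcal A(f)>0$.

## 7. The instability of $K$-means Mapper

Let $\mathcal X$ lie in a closed ball $B$, let $p$ be uniformly continuous on $\mathcal X$, and let every bin have positive mass. For centres $m=(m_1,\dots,m_s)\in B^s$, with $s\ge2$, put
$$\ell_m(x)=\min_k|x-m_k|^2,\qquad\mathcal Q^i(m)=\int_{U_i}\ell_m\,dP.$$
The algorithm chooses a minimiser $\hat m^i$ of $\int_{U_i}\ell_m\,dP_X$ and labels each point of $X\cap U_i$ by its nearest centre.

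We assume that each $\mathcal Q^i$ has a minimiser $m^i$ satisfying
$$\mathcal Q^i(m)-\mathcal Q^i(m^i)\ge c\,\|m-m^i\|^\beta\qquad(m\in B^s)\tag{7.1}$$
for some $\beta\ge2$. Here and below, centres are listed in the order closest to $m^i$.

Call the problem *non-degenerate* if each minimiser is unique up to order and $\mathcal Q^i$ has a second-order expansion there with positive definite Hessian $H_i$. By compactness, (7.1) then holds with $\beta=2$.

The optimal centres are distinct and are the centroids of their clusters. We assume that the bisectors of pairs of centres in $m^i$ meet $\partial U_i$ in an $\mathcal H$-null set. This is automatic for convex bins, since each bisector then passes through an interior point.

Let $f$ be the Mapper function defined by the optimal centres. It is regular, with $S_i$ the union of the bisectors intersected with the concentric ball $2B$.

For a non-degenerate problem in the plane we need more notation. Let $(\xi^1,\dots,\xi^t)$ be a centred Gaussian vector with the covariance of
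$$\big(H_i^{-1}\,1_{U_i}(Z)\,\nabla_m\ell_{m^i}(Z)\big)_{i=1}^t.$$
All but finitely many $x\in S$ lie on just one bisecting line, for which we fix a unit normal $\nu$. If such a point belongs to $\partial^*f_i$, it has exactly two nearest centres $m_k^i,m_l^i$, and we put
$$\zeta_i(x)=\frac{(x-m^i_k)\cdot\xi^i_k-(x-m^i_l)\cdot\xi^i_l}{(m^i_l-m^i_k)\cdot\nu}.$$
Let $\zeta'$ be an independent copy of $\zeta$, and let $N$ be an independent standard normal variable. Write $[a,b]$ for the interval between $a$ and $b$, in either order.

**Theorem 7.1.** *Under these assumptions, the following hold.*

1. *If $d>2\beta-2$, then $n^{1/d}\,\mathrm{InStab}_n\to\kappa_d\mathcal A(f)$. This covers every non-degenerate problem with $d\ge3$.*

2. *If $d=2$ and the problem is non-degenerate, then*
$$\sqrt n\,\mathrm{InStab}_n\longrightarrow\int_{\partial^*f\cap\{p>0\}}p(x)\;\mathbb E\left|\bigcup_{i:\,x\in\partial^*f_i}\Big[\zeta_i'(x),\ \zeta_i(x)+\frac N{\sqrt{2\pi p(x)}}\Big]\right|d\mathcal H(x).$$

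*Proof.* We first show that
$$\Pr(\|\hat m^i-m^i\|>u)\le L\exp(-cnu^{2\beta-2}),\tag{7.2}$$
and that the same bound holds conditionally on any value of $X_1$.

The functions $1_{U_i}(\ell_m-\ell_{m^i})$ with $\|m-m^i\|\le2u$ are bounded by $Lu$ and uniformly Lipschitz in $m$. By the bracketing maximal inequality [22, Example 19.7 and Corollary 19.35], the supremum of $|P_X-P|$ over this class has mean at most $Lu/\sqrt n$. Replacing one sample point changes the supremum by at most $Lu/n$.

If $u<\|\hat m^i-m^i\|\le2u$, then the supremum is at least $cu^\beta$, by (7.1). McDiarmid's inequality [12], summed over dyadic shells, gives (7.2) when $\sqrt n\,u^{\beta-1}$ exceeds a large constant. Otherwise (7.2) is trivial. Fixing $X_1$ changes the mean by at most $Lu/n$, so the conditional bound follows too.

Moving the centres by $u$ changes each squared distance by at most $Lu$. It can therefore change labels in bin $i$ only within distance $Lu$ of $S_i$. Taking $u$ to be a large multiple of $(\log n/n)^{1/(2\beta-2)}$ gives
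$$\mathrm{Err}_n(f)=O\big((\log n/n)^{1/(2\beta-2)}\big).$$
Part (1) now follows from Theorem 5.4.

For (2), the argument of Theorem 5.4, together with (7.2), shows that the matching distance equals $M_n$ outside an exponentially unlikely event. So we compute the probability of a mismatch.

A mismatch in bin $i$ implies that $\Delta_i\le2\rho_i$, or that the centres computed from one of the samples are at least $c\Delta_i$ from $m^i$. By Lemma 5.2(2) and the conditional form of (7.2), mismatches in a bin $i$ with $\Delta_i>T/\sqrt n$ contribute at most $L(T^{-1}+e^{-cT^2})$. Discard these for now.

Up to area $O(1/n)$, the remaining values of $Z$ are parametrised by
$$z_n=x+u\nu/\sqrt n,\qquad x\in S,\quad|u|\le T.$$
By regularity, for almost every $x$ only bins with $x\in S_i\cap U_i$ remain relevant for large $n$. Points $x\in\mathcal X$ with $p(x)=0$ have vanishing weight $p(z_n)$. So fix $x$ with $p(x)>0$, and condition on $Z=z_n$.

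We use the linear expansion of M-estimators [22, Theorem 5.23], due for $K$-means to Pollard [14]. It requires a loss that is Lipschitz in the parameter and almost surely differentiable at the optimum, and a risk with a nonsingular second-order expansion there. It gives
$$\sqrt n(\hat m^i-m^i)=-H_i^{-1}n^{-1/2}\sum_j1_{U_i}(X_j)\nabla_m\ell_{m^i}(X_j)+o_P(1)$$
for every consistent estimator that minimises the empirical risk to within $o_P(1/n)$.

Replacing one point changes the difference between the empirical risks at $m$ and $m'$ by at most $L\|m-m'\|/n$. Thus the expansion also applies to $X'$ given $X_1'=z_n$, by comparison with the sample in which $z_n$ is redrawn from $P$.

Write the point of $X$ nearest to $z_n$ as $z_n+Y_n/\sqrt n$. The density of $Y_n$ converges to $p(x)e^{-\pi p(x)|y|^2}$. Hence $-Y_n\cdot\nu$ converges in law to $N/\sqrt{2\pi p(x)}$.

This limit is independent of the limit of the centres. To see this, condition on the indices and positions of the sample points within $n^{-1/3}$ of $x$. They determine $Y_n$ with probability tending to one, and contribute $O_P(n^{-1/6})$ to the expansion. The other points are independent, with bounded scores of mean $O(n^{-2/3})$ and convergent covariance. So they satisfy the same central limit theorem conditionally.

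If $x\in S_i\cap U_i$ but $x\notin\partial^*f_i$, then $x$ has a unique nearest centre, and the mismatch probability in bin $i$ tends to zero. If $x\in\partial^*f_i$, linearise the difference of the squared distances to its two nearest centres. In the limit, the two labels are decided by the signs of
$$u-\zeta'_i(x)\qquad\text{and}\qquad u-\zeta_i(x)-N/\sqrt{2\pi p(x)}.$$

So, for all but countably many $u$, the conditional probability of a retained mismatch converges to the probability that $u$ belongs to the union in (2). Integrate over $x$ and $|u|\le T$ by bounded convergence, and let $T\to\infty$. ∎

**Remark 7.2.** If the sets $\partial^*f_i$ meet pairwise in null sets, the planar limit is
$$\frac1\pi\sum_i\int_{\partial^*f_i}\sqrt{p+4\pi p^2\operatorname{Var}\zeta_i}\;d\mathcal H.$$
The first term under the root comes from the Voronoi extension. The second comes from the motion of the centres, which is the effect studied in [17].

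**Remark 7.3.** The procedure of [3, §4] estimates instability by comparing overlapping subsamples on their common points, so it involves no Voronoi extension. For a fixed number $k\ge3$ of folds, the triangle inequality bounds its expectation by $L\,\mathrm{Err}_{n(k-1)/k}(f)$. In the situation of Theorem 7.1(1), with $\mathcal A(f)>0$, this is $o(\mathrm{InStab}_n)$. The estimate then has a smaller order than the instability.

## 8. Conclusions

For data in $\mathbb R^d$, consistency alone makes a Mapper-type algorithm stable. For a regular limit $f$ with positive boundary area, the least achievable instability is asymptotic to $\sigma_d\mathcal A(f)n^{-1/d}$. Sufficiently accurate algorithms, including non-degenerate $K$-means for $d\ge3$, exceed this by exactly the factor $\kappa_d/\sigma_d$. That factor depends on neither the data nor the cover, and tends to $1$ with the dimension. We do not know a closed form for $\sigma_d$.

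## 9. Appendix

*Proof of Proposition 4.4.*

*Positivity.* Cells have nonempty interior, so
$$\sigma_d\ge\mathbb E\min_{a\in\mathbb R}\int_C|y_1-a|\,dy>0.\tag{9.1}$$

*The strict inequality.* Put $b(C)=\int_C\operatorname{sign}y_1\,dy$. By symmetry, $\mathbb Eb=0$. Also $\mathbb E|b|>0$, because every neighbourhood of a simplex containing the origin in its interior has positive $\mu$-measure, and some such simplices have $b\ne0$.

By dominated convergence, the derivative of $r\mapsto J(r\varphi)$ at $0$ is $\mathbb Eb\,\mathbb E\varphi-\mathbb E(b\varphi)$. This is negative for $\varphi=\operatorname{sign}b$. Hence $\sigma_d<\kappa_d$.

*Truncation.* Clearly $\sigma_{d,R}\le\sigma_d$. Take $R\ge1$ so large that $\mu(\mathcal G_R)$ and $\int_{\mathcal G_R}|C|\,d\mu$ are at least $\frac12$. Choose $\varphi$ with $J_R(\varphi)\le\sigma_{d,R}+1/R$. With $A=2\kappa_d+1$, the triangle inequality gives
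$$\iint_{\mathcal G_R^2}|C|\,|\varphi(C')-\varphi(C)|\,d\mu\,d\mu\le A.$$
After subtracting from $\varphi$ its value at a suitable $C'$, we have $\int_{\mathcal G_R}|C||\varphi|\,d\mu\le2A$. The same display then gives $\int_{\mathcal G_R}|\varphi|\,d\mu\le6A$. Set $\varphi=0$ outside $\mathcal G_R$. Then
$$J(\varphi)-J_R(\varphi)\le J(0)-J_R(0)+2A\,\mu(\mathcal G_R^c)+6A\int_{\mathcal G_R^c}|C|\,d\mu.$$
The right side tends to zero, so $\sigma_{d,R}\to\sigma_d$.

*High dimensions.* Alishahi and Sharifitabar [1] proved that $w_d^2=\operatorname{Var}|C|$ tends to zero as $d\to\infty$. We have
$$\Pr(y,y'\in C)=e^{-|B(y,|y|)\cup B(y',|y'|)|}\ge\Pr(y\in C)\Pr(y'\in C).$$
Integrating this nonnegative covariance shows that $\operatorname{Var}|C\cap F|\le w_d^2$ for every Borel set $F$.

For every $a\in\mathbb R$,
$$\int_C|y_1-a|\,dy\ge\int_{\mathbb R}\min\big(|C\cap\{y_1>u\}|,\ |C\cap\{y_1<u\}|\big)\,du.$$
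Let $Y$ have density $e^{-\omega_d|y|^d}$, so that $\kappa_d=\mathbb E|Y_1|$. The last integrand has mean at least $\Pr(Y_1>|u|)-2w_d$. Restricting to $|u|\le T$ in (9.1) gives
$$\sigma_d\ge\mathbb E\min(|Y_1|,T)-4Tw_d\ge\kappa_d-\frac{\mathbb EY_1^2}{4T}-4Tw_d.$$

By Stirling's formula, $\mathbb EY_1^2=\Gamma(1+2/d)\,\omega_d^{-2/d}/d$ is bounded and $\kappa_d\to1/(\pi\sqrt e)$. Let $d\to\infty$ and then $T\to\infty$. ∎
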